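# A statistical–computational gap in deconvolution from panel data, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the accuracy of minimum distance deconvolution from panel data with an unknown error distribution can be attained in polynomial time. If NP ≠ RP, then for every number $N\ge2$ of replications there is a fixed pair of univariate densities at which the minimum distance estimator with a Cauchy weight converges at a polynomial rate in the Lévy distance, up to a shift, while no polynomial-time estimator does. The densities can be chosen either symmetric or with nonvanishing characteristic functions. With one more replication, their latent distribution can be estimated at a polynomial rate in polynomial time. For pairs with finite variances and a Hölder stable inverse problem, the hypothesis NP ≠ RP is also necessary for such a gap.

## 1. Introduction

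The difficulty of a deconvolution problem is usually described by its rate of convergence. With a known error distribution, typical rates are polynomial for ordinary smooth errors and logarithmic for supersmooth ones; see Fan [9]. Computation plays little part in this theory, since a regularized division of characteristic functions attains these rates.

An unknown error distribution can be handled if we have panel data
$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N,\tag{1.1}$$
where $N\ge2$ and all variables $X_i\sim P_X$ and $\varepsilon_{ij}\sim P_\varepsilon$ are independent. Kotlarski [15] showed that both distributions are identified up to a shift if their characteristic functions have no zeros; see Evdokimov and White [8] for extensions. For symmetric errors, Horowitz and Markatou [12] and Delaigle, Hall and Meister [7] use the square root of the characteristic function of $Y_{i1}-Y_{i2}$. Without symmetry, Li and Vuong [17], Comte and Kappus [6] and Kurisu and Otsu [16] obtain rates from an explicit inversion formula under regular decay conditions. Capitao-Miniconi, Gassiat and Lehéricy [4] allow arbitrary zeros and obtain logarithmic rates when $X_i$ has light tails.

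Neumann [19] avoids inversion altogether. He fits a pair of distributions to the empirical characteristic function of the data and proves consistency under a weak condition on the zero sets. He suggests that simulated annealing, as used by Hall and Yao [11], could provide a feasible algorithm. The fit has a source of information which the inversion formulas ignore: the fitted functions must be Fourier transforms of *nonnegative* measures. This raises a question. Can the information extracted by the minimum distance method always be extracted by an efficient method?

In the present paper we show that the answer is no, unless NP = RP. We consider pairs $(P_X,P_\varepsilon)$ with finite variances for which the inverse problem is Hölder stable. At these pairs the minimum distance estimator has a polynomial rate. We prove that all of them can be estimated at a polynomial rate in polynomial time if and only if NP = RP. A logarithmic rate is always attainable for them in polynomial time. Under the randomized exponential time hypothesis, only its exponent can be improved.

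Several related results should be mentioned. Versions of finite-dimensional phase retrieval are NP-hard; see Sahinoglou and Cabrera [20], Fickus et al. [10] and Huang and Xu [13]. Gaps between efficient and unrestricted procedures in high-dimensional statistics were derived from an average-case assumption by Berthet and Rigollet [1], and from a worst-case assumption by Zhang, Wainwright and Jordan [22]. The closest result in form is that of Blanc et al. [2], who characterize NP = RP through the sample complexity of learning Boolean concept classes. All these results concern sequences of problems of growing size. Here the dimension is fixed, the true distributions do not change with $n$, and one pair of densities defeats all efficient estimators. We are not aware of earlier computational lower bounds for (1.1).

## 2. Assumptions and main results

Fix $N\ge2$. For a pair $P=(P_X,P_\varepsilon)$, the vector $Z=(Y_{11},\dots,Y_{1N})$ has characteristic function
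$$\varphi_Z(\omega)=\varphi_X(\omega_1+\dots+\omega_N)\,\varphi_\varepsilon(\omega_1)\cdots\varphi_\varepsilon(\omega_N).\tag{2.1}$$
Objects belonging to another pair $\tilde P$ carry a tilde. We use the criterion of [19] with the Cauchy weight:
$$\rho(\tilde P;\psi)=\int_{\mathbb R^N}|\tilde\varphi_Z(\omega)-\psi(\omega)|K(\omega)\,d\omega,\qquad K(\omega)=\prod_{j=1}^N\frac1{\pi(1+\omega_j^2)}.$$
Let $\hat\varphi_{Z,n}$ be the empirical characteristic function of the $n$ observed vectors, symmetrized over the replications or not. A *minimum distance estimator* is any estimator $\hat P_n$ with
$$\rho(\hat P_n;\hat\varphi_{Z,n})\le\inf_{\tilde P}\rho(\tilde P;\hat\varphi_{Z,n})+n^{-1/2},\tag{2.2}$$
where the infimum is over all pairs of probability distributions. With $d$ the Lévy distance, our losses are
$$\Delta(\tilde P;P)=\inf_c\{d(\tilde P_X,P_{X+c})+d(\tilde P_\varepsilon,P_{\varepsilon-c})\},\qquad \Delta_X(\tilde P;P)=\inf_c d(\tilde P_X,P_{X+c}).$$
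The lower bounds will hold for the smaller loss $\Delta_X$.

A *polynomial-time estimator* is a randomized algorithm which is given $n$, reads binary digits of the observations, and stops after $n^{O(1)}$ steps. It returns distributions with finitely many rational atoms and rational weights. Any distribution whose quantiles can be computed to accuracy $1/n$ in polynomial time can be put into this form at a cost of $O(1/n)$ in $d$.

The statement NP ≠ RP means that no randomized polynomial-time algorithm decides 3-SAT. The stronger *randomized exponential time hypothesis* (rETH) says that, for some $a>0$, no randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{am})$.

We study pairs which are statistically well behaved in the following sense.

**(S)** $P_X$ and $P_\varepsilon$ have finite variances, and there are $C<\infty$ and $\gamma_0\in(0,1]$ such that
$$\Delta(\tilde P;P)\le C\rho(\tilde P;\varphi_Z)^{\gamma_0}\quad\text{for every pair }\tilde P\text{ of probability distributions.}$$

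**Theorem 2.1.** *For each pair $P$ satisfying (S) there is $\gamma>0$ such that the following hold.*

(i) *Every minimum distance estimator satisfies $E\Delta(\hat P_n;P)=O(n^{-\gamma})$.*

(ii) *A polynomial-time estimator, not depending on $P$, satisfies $E\Delta(\hat P_n;P)=O((\log n)^{-\gamma})$.*

(iii) *If NP = RP, a polynomial-time estimator, not depending on $P$, satisfies $E\Delta(\hat P_n;P)=O(n^{-\gamma})$.*

Our main result shows that the difference between (i) and (ii) is real. It persists under either of two familiar conditions.

**(B1)** $P_X$ and $P_\varepsilon$ are symmetric about 0, and $\varphi_X$ and $\varphi_\varepsilon$ have only isolated zeros.

**(B2)** $\varphi_X$ and $\varphi_\varepsilon$ vanish nowhere.

Each of them implies the condition on the zero sets in [19].

**Theorem 2.2.** *Let $N\ge2$, and choose either (B1) or (B2).*

(i) *If NP ≠ RP, there is a pair $P$ with bounded, continuously differentiable densities which satisfies (S) and the chosen condition, and at which every polynomial-time estimator obeys*
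$$\limsup_{n\to\infty}\,n^{\gamma}E\Delta_X(\hat P_n;P)=\infty\qquad\text{for all }\gamma>0.$$

(ii) *Under rETH, the pair can be chosen so that every polynomial-time estimator obeys*
$$\limsup_{n\to\infty}\,(\log n)^{66}E\Delta_X(\hat P_n;P)>0.$$

The estimator here may be chosen after the pair. Combining the two theorems gives an equivalence.

**Corollary 2.1.** *For each $N\ge2$, NP = RP holds if and only if every pair satisfying (S) admits a polynomial-time estimator with $E\Delta_X(\hat P_n;P)=O(n^{-\gamma})$ for some $\gamma>0$.*

The idea of the construction is as follows. Apart from a rapidly decaying background, $\varphi_X$ and $\varphi_\varepsilon$ consist of separated bumps, some of which carry unknown signs. The bumps are placed so that these signs cancel in (2.1), although every frequency is a sum of $N$ frequencies at which $\varphi_\varepsilon$ is not too small. The signs are determined by the nonnegativity of the error density, whose values at certain points encode the clauses of a Boolean formula. The minimum distance fit solves this formula, and any accurate estimator must do the same.

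A little more information removes the obstacle.

**Theorem 2.3.** *For each $N\ge2$ and each choice of (B1) or (B2), the pairs in Theorem 2.2 can be taken from a family $\mathcal P_N$ on which (S) holds with constants depending only on $N$. There is a polynomial-time estimator with*
$$\sup_{P\in\mathcal P_N}E\Delta_X(\hat P_n;P)=O(n^{-\gamma})\quad\text{for some }\gamma>0$$
*if either $N+1$ replications are observed or an additional sample of size $n$ from $P_\varepsilon$ is available.*

**Remark 1.** (i) *Practical computation:* At the pair in Theorem 2.2, no polynomial-time algorithm can produce a fit with $E\rho(\hat P_n;\hat\varphi_{Z,n})=O(n^{-a})$ for any $a>0$. By (S), such a fit would have a polynomial rate. This applies in particular to simulated annealing run for polynomial time.

(ii) *Explicit estimators:* There is no conflict with the rates in [6,16,17]. In our examples $|\varphi_\varepsilon(\omega)|$ is of order $|\omega|^{-3}$ on some intervals and $O(e^{-\omega^2/4})$ between them, so its decay is not regular. Under (B1), the difficulty lies in choosing the signs of the square root of $\varphi_\varepsilon^2$.

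(iii) *Limitations:* We have not optimized any exponent. The lower bounds hold along a subsequence of sample sizes, since the complexity hypotheses only provide hard instances of infinitely many sizes. The hard pairs are specially constructed and depend on $N$, and the estimators in Theorem 2.3 use the structure of $\mathcal P_N$. We make no claim about the performance of numerical methods at textbook distributions.

## 3. Proofs

**Proof of Theorem 2.1.** By (S) and Jensen's inequality, it suffices to bound $E\rho(\hat P_n;\varphi_Z)$.

(i) We have $E\rho(P;\hat\varphi_{Z,n})\le n^{-1/2}$, so (2.2) and the triangle inequality give $E\rho(\hat P_n;\varphi_Z)\le3n^{-1/2}$.

(ii) Let $\mathcal S_M$ consist of the pairs of distributions on $M^{-1}\mathbb Z\cap[-M,M]$ with weights in $M^{-3}\mathbb Z$. Its members are described by $O(M^2\log M)$ bits. Truncating and rounding the variables, and rounding the weights, changes $\varphi_Z(\omega)$ by $O(\min\{1,(1+\|\omega\|)/M\})$. Hence some $\tilde P\in\mathcal S_M$ has $\rho(\tilde P;\varphi_Z)=O(M^{-1/2})$. Likewise, the empirical characteristic function $\psi_n$ of the truncated and rounded data satisfies $E\rho(P;\psi_n)=O(n^{-1/2}+M^{-1/2})$.

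For $\tilde P\in\mathcal S_M$, a Riemann sum computes $\rho(\tilde P;\psi_n)$ to accuracy $1/M$ in time polynomial in $n+M$. A minimizer of this approximate criterion satisfies
$$E\rho(\hat P_n;\varphi_Z)=O(n^{-1/2}+M^{-1/2}).$$
For $M=\lceil(\log n)^{1/3}\rceil$, exhaustive search takes polynomial time.

(iii) Take $M=n$. Binary search for the minimum, followed by a bitwise search for a minimizer, needs polynomially many NP queries. If NP = RP, each can be answered in polynomial time with error probability at most $2^{-n}$. □

Before proving Theorem 2.2 we construct the family $\mathcal P_N$. From now on, $C$ and implicit constants depend only on $N$, unless stated otherwise. The first lemma locates the bumps. Its greedy proof is in the spirit of Nathanson's unique representation bases [18]. The use of sparse spectra to hide phases from higher-order correlations goes back to Chazan and Weiss [5].

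**Lemma 3.1.** *There are vectors $y_r\in\mathbb Z^N$, $r\ge1$, computable in time polynomial in $r$, such that*
$$\sum_jy_{r,j}=r,\qquad y_{r,1}>0,\qquad r<|y_{r,j}|\le Cr^{2N},$$
*and all numbers $\pm y_{r,j}$ are distinct. Let $A$ consist of these numbers and 0. Every tuple in $A^N$, with sum $s$, is of one of the following types:*

(a) *its nonzero entries cancel in pairs $k,-k$;*

(b) *it is a permutation of some $y_r$ or $-y_r$;*

(c) *$\big||s|-l^4\big|>l$ for all integers $l\ge1$, and $|s|>r$ whenever some $\pm y_{r,j}$ remains after cancelling pairs.*

**Proof.** Suppose that $y_1,\dots,y_{r-1}$ have been chosen. Let $\Sigma$ be the set of sums of $N$ elements of the part of $A$ constructed so far, including 0. Then $|\Sigma|\le(2Nr)^N$. Put
$$V=\{v\in\mathbb Z^N:0<\|v\|_1\le N,\ v\ne\pm(1,\dots,1)\},$$
$$G_r=\{s\in\mathbb Z:|s|\le r\ \text{ or }\ \big||s|-l^4\big|\le l\text{ for some }l\ge1\}.$$
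We require that $v\cdot y_r+s\notin G_r$ for all $v\in V$ and $s\in\Sigma$.

Let $B=C_0r^{2N}$, with an integer $C_0$ to be fixed. Consider all choices of $y_{r,1},\dots,y_{r,N-1}$ in $\{1,\dots,B\}$, the last coordinate being determined by the sum. The numbers $v\cdot y_r+s$ lie in $[-2N^2B,2N^2B]$, which contains at most $C\sqrt B$ elements of $G_r$. For $v\in V$, the form $v\cdot y_r$ is a nonconstant affine function of the free coordinates. It therefore takes a given value for at most a fraction $1/B$ of the choices. The excluded fraction is at most $Cr^N/\sqrt B=C/\sqrt{C_0}$, which is less than 1 for large $C_0$. Take the first permitted choice found by exhaustive search.

Using the vectors $v\in V$ with $\|v\|_1\le2$ gives $|y_{r,j}|>r$ and distinctness. For $N=2$ we also use $y_{r,1}+y_{r,2}=r\ne0$.

Finally, cancel pairs in a given tuple. If something remains, let $r$ be the largest remaining index and $v$ the vector of net coefficients of the $y_{r,j}$. If $v=\pm(1,\dots,1)$, the tuple is of type (b). Otherwise $v\in V$, its sum lies outside $G_r$, and it is of type (c). □

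*Formulas and linear inequalities.* A *clause* is a triple $((l_1,\tau_1),(l_2,\tau_2),(l_3,\tau_3))$ with $l_j\in\mathbb N$ and $\tau_j=\pm1$. A sign sequence $\sigma$ satisfies it if $\sigma_{l_j}=\tau_j$ for some $j$. Repetitions are allowed, so "$\sigma_l=1$" is a clause. A *formula* $\Phi$ is a set of clauses. It is *admissible* if it has a solution $\sigma$ and, for each $l$, the value $\sigma_l$ is forced by those clauses of $\Phi$ which involve only the variables $1,\dots,2l$.

Put $k_l=y_{l^4,1}$, so that $l^4<k_l\le Cl^{8N}$. A *phase vector* is a family $z=(z_k)_{k\in A}$ with $|z_k|=1$, $z_0=1$ and $z_{-k}=\bar z_k$. For a sign sequence $\sigma$, define $z^\sigma$ by $z^\sigma_{\pm k_l}=\sigma_l$ and $z^\sigma_k=1$ otherwise. Given $\Phi$, consider the following forms, each with an assigned *height*:

- $\operatorname{Re}z_k-1$, of height $k$, for each positive $k\in A\setminus\{k_1,k_2,\dots\}$;
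- $\operatorname{Im}z_{k_l}$, of height $k_l$, for each $l$;
- for each possible clause, a form of height $\max_jk_{l_j}$, equal to $2+\sum_j\tau_j\operatorname{Re}z_{k_{l_j}}$ if the clause belongs to $\Phi$, and to 0 otherwise.

List them as $L_1,L_2,\dots$ by increasing height, breaking ties by a lexicographic rule independent of $\Phi$. Put $L_{-\nu}(z)=L_\nu(\bar z)$, with the same height. Then
$$\operatorname{height}(L_\nu)\le C|\nu|^{2N},\qquad|\nu|\le9\operatorname{height}(L_\nu)^3.\tag{3.1}$$
Moreover, $\sigma$ solves $\Phi$ if and only if $L_\nu(z^\sigma)\ge0$ for all $\nu\neq0$. A violated clause gives the value $-1$. We write $L_\nu(z)=\sum_ka_{\nu,k}z_k$, where $a_{-\nu,k}=a_{\nu,-k}=\bar a_{\nu,k}$ and $\sum_k|a_{\nu,k}|\le5$.

*The densities.* Set
$$w=\frac1{N+1},\qquad w'=\Big(1-\frac1{8N}\Big)w,\qquad\beta=\frac w4,\qquad x_\nu=\frac{4\pi\nu}\beta.$$
Let $u$ be the probability density proportional to $(\sin(\beta x/4)/x)^4$, and let $u_0(x)=4u(4x)$. Both vanish at $x_\nu$ for $\nu\ne0$. Their characteristic functions $g$ and $g_0$ are cubic splines, positive on $(-\beta,\beta)$ and $(-w,w)$ respectively, and zero elsewhere.

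The background density $h$ is proportional to $u(x)e^{-x^2/2}$ for (B1), and to $(1+x)^2u(x)e^{-x^2/2}$ for (B2). Its characteristic function $b$ is a positive multiple of the convolution of $g$ with $e^{-\omega^2/2}$, respectively with $(2-\omega^2+2\mathrm i\omega)e^{-\omega^2/2}$. Thus $b$ is entire and
$$|b(\omega)|\le Ce^{-\omega^2/4}\quad(\omega\in\mathbb R),\qquad|b(\omega)|\ge C^{-1}e^{-\omega^2}\quad(|\omega|\ge w/2).\tag{3.2}$$
For (B2), the lower bound holds even for $|\operatorname{Im}b|$.

For $k\in A$, let $e_k(x)=e^{-\mathrm ikx}(1+\mathrm ik\beta^{-1}\sin\beta x)$. This function has period $2\pi/\beta$, and $e_k(0)=1$, $e_k'(0)=0$, $|e_k''|\le C|k|^3$. Hence $|e_k(x)-1|\le C|k|^3(1-\cos\beta x)$. By (3.1), we can fix $\kappa>0$ so small that the real, uniformly bounded functions
$$F^z_\nu(x)=1-\cos\beta x+\kappa|\nu|^{-8N}\sum_ka_{\nu,k}z_ke_k(x)$$
satisfy
$$F^z_\nu(x)\ge\kappa|\nu|^{-8N}L_\nu(z),\quad\text{with equality at }x=x_\nu.\tag{3.3}$$

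Let $\alpha_0=1$ and $\alpha_k=|k|^{-3}/4$ for $k\ne0$. For a small constant $\eta>0$, define
$$f^z_\varepsilon(x)=c_\Phi\Big\{u_0(x)\sum_{k\in A}\alpha_kz_ke^{-\mathrm ikx}+\eta\sum_{\nu\ne0}\nu^{-4}u(x-x_\nu)F^z_\nu(x)+\eta h(x)\Big\},\tag{3.4}$$
$$f^\sigma_X(x)=\frac1{1+\eta}\Big\{u_0(x)\Big(1+2\sum_{l\ge1}\alpha_{l^4}\sigma_l\cos(l^4x)\Big)+\eta h(x)\Big\},\tag{3.5}$$
where $c_\Phi$ normalizes the integral to 1. Denote their Fourier transforms by $\varphi^z_\varepsilon$ and $\varphi^\sigma_X$. For general $z$, the function $f^z_\varepsilon$ need not be nonnegative. Indeed, at $x_\nu$ only one term survives:
$$f^z_\varepsilon(x_\nu)=c_\Phi\,\eta\,\kappa\,u(0)\,|\nu|^{-8N-4}L_\nu(z),\qquad\nu\ne0.\tag{3.6}$$
We call $I_k=[k-w,k+w]$ the *block* at $k$, and $[k-w',k+w']$ its *core*.

**Lemma 3.2.** *For a sufficiently small $\eta$, depending only on $N$, the constant $c_\Phi$ lies in $[1/2,2]$ and does not depend on $z$. We have*
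$$\varphi^z_\varepsilon=\sum_{k\in A}z_kB_k+c_\Phi\eta b,\tag{3.7}$$
*where $B_k$ is real, independent of $z$, bounded by $C\alpha_k$, and zero outside the interior of $I_k$. On the core at $k\in A$,*
$$\varphi^z_\varepsilon(\omega)=c_\Phi z_k\alpha_kg_0(\omega-k)(1+\theta),\qquad|\theta|\le1/(4N).\tag{3.8}$$
*The same formula holds for $\varphi^\sigma_X$ on the cores at $0$ and $\pm l^4$, with $c_\Phi z_k$ replaced by $1/(1+\eta)$ and $\sigma_l/(1+\eta)$ respectively.*

*If $\sigma$ solves $\Phi$, then $f^\sigma_X$ and $f^{z^\sigma}_\varepsilon$ are continuously differentiable probability densities satisfying the chosen condition (B1) or (B2). Their suprema and second moments are at most $C$.*

**Proof.** In the transform of the middle sum of (3.4), the terms belonging to $k$ are supported in $|\omega-k|\le2\beta=w/2$. If $k\ne0$ and $a_{\nu,k}\ne0$, then $|\nu|^{-8N}\le C|k|^{-4}$ by (3.1). The total modulus of these terms is therefore at most $C\alpha_k$, and this also holds for $k=0$. We obtain (3.7) with
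$$B_k(\omega)=c_\Phi\alpha_kg_0(\omega-k)(1+O(\eta)),\qquad c_\Phi=1+O(\eta).$$
For real $z$, the identity $e_k(-x)=e_{-k}(x)$ gives $F^z_{-\nu}(-x)=F^z_\nu(x)$. The first two terms of (3.4) are then even, so each $B_k$ is real. Since $|b|\le C\alpha_k$ on $I_k$ and $g_0$ is bounded below on $[-w',w']$, we get (3.8) and its analogue for small $\eta$.

Nonnegativity follows from (3.3) and $\sum_{k\ne0}\alpha_k<1$. The second moments are bounded because $\sum\nu^{-4}x_\nu^2<\infty$. Smoothness and boundedness follow from
$$\int(1+|\omega|)\big(|\varphi^z_\varepsilon(\omega)|+|\varphi^\sigma_X(\omega)|\big)\,d\omega\le C,\tag{3.9}$$
which holds for all $z$ and $\sigma$.

Neither characteristic function vanishes on its cores. For (B1), both densities are even. Outside the cores, each characteristic function is piecewise a polynomial plus a nonzero multiple of $b$. As $b$ is entire and not a polynomial, the zeros are isolated. For (B2), the imaginary parts are nonzero for $|\omega|\ge w/2$, and the other frequencies lie in the central core. □

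We fix such an $\eta$. For an admissible $\Phi$ with solution $\sigma$, let $P^\Phi$ be the pair with densities $f^\sigma_X$ and $f^{z^\sigma}_\varepsilon$. The family $\mathcal P_N$ consists of all these pairs. To verify (S), we need two elementary smoothing inequalities.

**Lemma 3.3.** *Let $Q$ have a density and a first absolute moment bounded by $C$. Let $\tilde Q$ be any distribution, and let $0<t\le1$.*

(i) *If the characteristic functions differ by at most $t^2$ on $[-t^{-2},t^{-2}]$, then $d(\tilde Q,Q)=O(t)$.*

(ii) *If $d(\tilde Q,Q)\le t^2$, then they differ at $\omega$ by $O((1+|\omega|)t)$.*

**Proof.** (i) For an interval $J\subset[-1/t,1/t]$, the function $(1-\operatorname{dist}(x,J)/t)_+$ has Fourier transform $O(t^{-1}(1+\omega^2)^{-1})$. Its integrals under $Q$ and $\tilde Q$ thus differ by $O(t)$. So $\tilde Q$ gives the $t$-neighbourhood of $J$ mass at least $Q(J)-O(t)$. By Markov's inequality for $Q$, the same is true for half-lines $J$. This proves (i).

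(ii) The distribution functions differ by $O(t^2)$, so both laws have mass $O(t)$ outside $[-1/t,1/t]$. Integrate by parts on this interval. □

**Lemma 3.4.** *Every $P\in\mathcal P_N$ satisfies (S), with constants depending only on $N$.*

**Proof.** Let $P=P^\Phi$, with solution $\sigma$, and suppose that $\rho(\tilde P;\varphi_Z)\le\delta^{2N+1}$. It suffices to bound $\Delta(\tilde P;P)$ by a constant times a positive power of $\delta$, for all small $\delta>0$.

*Step 1: a pointwise bound.* Averaging $1-\tilde\varphi_Z$ over $[-\delta,\delta]^N$ gives
$$\tfrac12\Pr(\|\tilde Z\|_\infty>2/\delta)\le E\Big[1-\prod_j\frac{\sin\delta\tilde Z_j}{\delta\tilde Z_j}\Big]\le C\delta+C\delta^{N+1}.$$
Hence $\tilde\varphi_Z$, like $\varphi_Z$, varies by $O(\delta)$ on each cube of side $\delta^2$. Averaging over such a cube, we obtain
$$|\tilde\varphi_Z(\omega)-\varphi_Z(\omega)|\le C\delta\prod_j(1+\omega_j^2).\tag{3.10}$$

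*Step 2: the shift.* We use a quantitative form of the argument in [15,19], based on Hyers' doubling device [14]. Let $p=\tilde\varphi_X/\varphi_X$ on $[0,w/2]$. Apply (3.10) at $(s,t)$, $(s,0)$ and $(0,t)$, with any further coordinates equal to zero. By (3.8), $p$ has no zeros and
$$p(s+t)=p(s)p(t)(1+O(\delta)),\qquad s,t\ge0,\quad s+t\le w/2.$$
Using $(s,-s)$ gives $|\tilde\varphi_\varepsilon(s)/\varphi_\varepsilon(s)|=1+O(\delta)$, and then $(s,0)$ gives $|p(s)|=1+O(\delta)$.

Take the continuous logarithm with $\log p(0)=0$. Write $\log p(s)=as+\mu(s)$, where $\mu(w/2)=0$. Then $\operatorname{Re}a=O(\delta)$ and, by continuity, $\mu(s+t)=\mu(s)+\mu(t)+O(\delta)$. In particular,
$$\mu(s)=\tfrac12\mu(2s)+O(\delta)\quad(s\le w/4),\qquad\mu(s)=-\mu(w/2-s)+O(\delta)\quad(s>w/4).$$
It follows that $\max|\mu|\le\frac12\max|\mu|+O(\delta)$, so $\mu=O(\delta)$.

Opposite shifts of $\tilde P_X$ and $\tilde P_\varepsilon$ change neither $\tilde\varphi_Z$ nor $\Delta$. We may therefore assume that $\tilde\varphi_X=\varphi_X+O(\delta)$ on $[-w/2,w/2]$. Choose $R\in\mathbb Z+\frac12$ within distance 1 of $\delta^{-1/25}$. Then (3.10) at $(s,-t)$ yields
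$$\tilde\varphi_\varepsilon(s)\overline{\tilde\varphi_\varepsilon(t)}=\varphi_\varepsilon(s)\overline{\varphi_\varepsilon(t)}+O(R^{-21}),\qquad|s|,|t|\le R,\quad|s-t|\le w/2.\tag{3.11}$$

*Step 3: one phase for each block.* Call $t\in[-R,R]$ *strong* if $|\varphi_\varepsilon(t)|\ge R^{-9}$, and put $q(t)=\tilde\varphi_\varepsilon(t)/\varphi_\varepsilon(t)$ at such points. Let $t$ be strong, and let $s\in[-R,R]$ satisfy $|s-t|\le w/2$. By (3.11),
$$|q(t)|=1+O(R^{-3}),\qquad\tilde\varphi_\varepsilon(s)=q(t)\varphi_\varepsilon(s)+O(R^{-3}).$$
If $s$ is also strong, then $q(s)=q(t)+O(R^{-3})$.

Suppose that $J\subset[-R,R]$ is an interval of length at least $w/4$ in which every closed subinterval of length $w/4$ contains a strong point. Following a chain of $O(R)$ strong points, we find $\zeta_J$ of modulus 1 with
$$\tilde\varphi_\varepsilon=\zeta_J\varphi_\varepsilon+O(R^{-2})\quad\text{on }J.\tag{3.12}$$

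Every block $I_k$, $k\in A$, lies either inside or outside $[-R,R]$. For large $R$, the cores of those inside consist of strong points, by (3.8). The two remaining pieces of a block have length less than $w/4$, so (3.12) applies to each such block.

Let $T=\sqrt{8\log R}$. By (3.2), the points of $[-T,T]$ outside the blocks are strong as well. Thus (3.12) also applies to the union $J_*$ of $[-T,T]$ and the blocks meeting it. Evaluation at 0 shows that we may take $\zeta_{J_*}=1$.

Outside $J_*$ we have $b=O(R^{-2})$. At points of $[-R,R]\setminus J_*$ lying in no block, both $\varphi_\varepsilon$ and, by (3.11), $\tilde\varphi_\varepsilon$ are $O(R^{-2})$. Define a phase vector by $z_k=\zeta_{I_k}z^\sigma_k$ for positive $k\in A$ with $I_k\subset[-R,R]\setminus J_*$, and by $z_k=z^\sigma_k$ for all other positive $k\in A$. Then
$$\tilde\varphi_\varepsilon=\varphi^z_\varepsilon+O(R^{-2})\quad\text{on }[-R,R].\tag{3.13}$$

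*Step 4: nonnegativity.* The convolution of $\tilde P_\varepsilon$ with a Fejér kernel is nonnegative. By (3.9) and (3.13), uniformly in $x$,
$$0\le\frac1{2\pi}\int_{-R}^R\Big(1-\frac{|\omega|}R\Big)\tilde\varphi_\varepsilon(\omega)e^{-\mathrm i\omega x}\,d\omega=f^z_\varepsilon(x)+O(R^{-1}).$$
Put $H=R^{1/(48N+24)}$. By (3.1) and (3.6), every form of height at most $H$ satisfies $L_\nu(z)\ge-CR^{-1/2}$.

The forms of the first kind give $z_k=1+O(R^{-1/4})$ for positive $k\le H$ other than the $k_l$. Those of the second kind occur with both signs. They give $z_{k_l}=\sigma'_l+O(R^{-1/2})$ for $k_l\le H$, with some signs $\sigma'_l$. For large $R$, those of the third kind show that $\sigma'$ satisfies all clauses of $\Phi$ of height at most $H$.

These include all clauses of $\Phi$ in the variables up to $2H'$, where $H'=C^{-1}H^{1/(8N)}$. Admissibility gives $\sigma'_l=\sigma_l$ for $l\le H'$. Therefore
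$$\tilde\varphi_\varepsilon(\omega)=\varphi_\varepsilon(\omega)+O(R^{-1/4}),\qquad|\omega|\le H'-1.\tag{3.14}$$

*Step 5: the distribution of interest.* Given $\omega\ge0$, let $r$ be a nearest integer and put $\omega_j=y_{r,j}+(\omega-r)/N$, with $y_0=0$. These numbers sum to $\omega$. They lie in cores because $1/(2N)\le w'$. Hence
$$|\omega_j|\le C(1+\omega)^{2N},\qquad\prod_j|\varphi_\varepsilon(\omega_j)|\ge C^{-1}(1+\omega)^{-6N^2}.$$
As long as all $|\omega_j|\le H'-1$, it follows from (3.10) and (3.14) that
$$|\tilde\varphi_X(\omega)-\varphi_X(\omega)|\le C(1+\omega)^{6N^2}\big\{R^{-1/4}+\delta(1+\omega)^{4N^2}\big\}.$$
For some $\gamma>0$ depending only on $N$, and large $R$, both characteristic functions are thus approximated within $R^{-2\gamma}$ on $[-R^{2\gamma},R^{2\gamma}]$. Lemma 3.3(i) gives $\Delta(\tilde P;P)=O(R^{-\gamma})$. □

The next lemma will let us simulate the data without solving the formula. For any formula $\Phi$ and any sign sequence $\sigma$, let $\varphi^\sigma_Z$ be the product (2.1) formed from $\varphi^\sigma_X$ and $\varphi^{z^\sigma}_\varepsilon$. We do not require that $\sigma$ solve $\Phi$.

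**Lemma 3.5.** *If $\sigma$ and $\sigma'$ agree in their first $m\ge1$ coordinates, then $\sup|\varphi^\sigma_Z-\varphi^{\sigma'}_Z|\le Ce^{-m^2w^2/4}$.*

**Proof.** Replace $b$ in all $N+1$ factors by its restriction to $(-mw,mw)$. By (3.2), the resulting error is of the stated order. We show that the modified product does not depend on $\sigma_l$ for $l>m$.

Expand it using (3.5) and (3.7). A term selects a block at $k_j\in A$ from the $j$th error factor, and a block at $t\in\{0,\pm1^4,\pm2^4,\dots\}$ from $\varphi^\sigma_X$. If it selects the background from a factor, we set the corresponding index to 0. Write $s=\sum_jk_j$. Since $(N+1)w=1$, a term which is not identically zero has $|s-t|<m$. If it contains no background, then $|s-t|<1$, so $s=t$. We go through the types of Lemma 3.1.

For type (a), the signs in the error factors cancel. Also $s=0$ and $|t|<m$, so no $\sigma_l$ with $l>m$ occurs.

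For type (b), no error factor is a background, and $s=\pm r$. If the factor from $\varphi^\sigma_X$ is a background, then $r<m$ and no $\sigma_l$ with $l>m$ occurs. Otherwise $t=s$, so $r=l^4$ for some $l$, and the product of all signs is $\sigma_l^2=1$.

For type (c), $|t|=l^4$ with $l>m$ would imply $|s-t|>m$. Hence $|t|\le m^4$ and $|s|<m^4+m<(m+1)^4$. Every uncancelled entry $\pm y_{r,j}$ has $r<|s|$, so it is not $\pm k_l$ for any $l>m$. □

Call an admissible formula $\Phi$ *eventually trivial* if, for some $m_0$, its clauses involving a variable beyond $m_0$ are exactly the clauses $\sigma_l=1$, $l>m_0$. Let $m\ge m_0$, and let $\Psi$ be a formula in $m$ variables with exactly one solution. We obtain $\Phi[\Psi]$ by renaming the variables of $\Psi$ as $m+1,\dots,2m$ and substituting $\Psi$ for the clauses of $\Phi$ in these variables. The result is again admissible and eventually trivial.

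**Lemma 3.6.** *Let $n(m)=m^q$ for a positive integer $q$, or let $n(m)=2^{\lceil\sqrt m\rceil}$. Fix an eventually trivial admissible formula $\Phi$ and a polynomial-time estimator. Suppose that*
$$E\Delta_X(\hat P_{n(m)};P^{\Phi[\Psi]})\le m^{-33}/4$$
*for all large $m$ and all uniquely solvable $\Psi$ in $m$ variables. Then a randomized algorithm finds the solution of every such $\Psi$ with probability at least $1/2$, in time polynomial in $m+n(m)$.*

**Proof.** Small $m$ can be treated by exhaustive search, so let $m$ be large. Write $n=n(m)$ and $P=P^{\Phi[\Psi]}$. Let $\sigma$ solve $\Phi[\Psi]$, and let $\sigma'$ solve $\Phi$. Both $\Phi$ and $\sigma'$ have finite descriptions, which we build into the algorithm.

*Simulation.* Form $\varphi^{\sigma'}_Z$ using the formula $\Phi[\Psi]$. At arguments of polynomial size in $n$, it can be evaluated to any fixed inverse polynomial accuracy in time polynomial in $m+n$. Indeed, the series in (3.4) and (3.5) converge at a polynomial speed, their terms can be listed by Lemma 3.1 and (3.1), and $g$, $g_0$ and $b$ are explicit. By Lemma 3.5, $\varphi^{\sigma'}_Z$ differs from the true $\varphi_Z$ by less than any fixed power of $1/n$, for large $m$. So we can evaluate $\varphi_Z$ in the same way.

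Let $D$ be a power of 2 of order $n^2$, and let $\tau=D^{-N-1}$. The function $\varphi_Z$ is Lipschitz, and $\int(1+\|\omega\|)|\varphi_Z|\le C$ by (3.9). Thus $Z$ has a Lipschitz density. A Riemann sum for the Fourier inversion integral over $[-1/\tau,1/\tau]^N$, with mesh and evaluation error $\tau^{N+1}$, computes this density to accuracy $O(\tau)$.

Do this on a grid of mesh $\tau$ in $[-D,D]^N$, take positive parts, normalize, and round to dyadic probabilities. We obtain a histogram within $O(n^{-2})$ of the law of $Z$ in total variation. To sample from it, choose a cell and generate further digits by fair coin tosses as they are requested. The law of $n$ simulated vectors is within $O(1/n)$ of that of the true sample.

*Decoding.* Run the estimator on the simulated data. By Markov's inequality, with probability at least $3/4-O(1/n)$ its output satisfies $d(\hat P_X,P_{X+c})\le m^{-33}$ for some $c$. On this event, Lemma 3.3(ii) gives
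$$\hat\varphi_X(\omega)=e^{\mathrm ic\omega}\varphi_X(\omega)+O\big((1+|\omega|)m^{-33/2}\big).$$
The nonzero number $\varphi_X(\beta)$ does not depend on the formula. We can therefore compute
$$\xi=\varphi_X(\beta)/\hat\varphi_X(\beta)=e^{-\mathrm ic\beta}\big(1+O(m^{-33/2})\big).$$
As $1/\beta$ is an integer, for $l\le2m$ we get
$$\xi^{\,l^4/\beta}\,\hat\varphi_X(l^4)=\varphi_X(l^4)+O(m^{-25/2}).$$
By Lemma 3.2, $\sigma_l\operatorname{Re}\varphi_X(l^4)\ge C^{-1}m^{-12}$. Computing the left-hand side to accuracy $m^{-13}$ thus reveals $\sigma_{m+1},\dots,\sigma_{2m}$, which is the solution of $\Psi$. □

**Proof of Theorem 2.2.** We use two known results on 3-SAT restricted to formulas with at most one solution. By Valiant and Vazirani [21], together with the parsimonious reduction of SAT to 3-SAT, a randomized polynomial-time algorithm for this problem implies NP = RP. By Calabro et al. [3], randomized algorithms for it with running time $O(2^{am})$ for every $a>0$ contradict rETH. The algorithm of Lemma 3.6 decides this problem, since we can enforce its time bound and check its output.

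Consequently, the supposition of Lemma 3.6 is false for $n(m)=m^q$ if NP ≠ RP, and for $n(m)=2^{\lceil\sqrt m\rceil}$ under rETH.

(i) There are countably many combinations of a polynomial-time estimator and a positive integer $q$. List them so that each occurs infinitely often. Start with the formula $\Phi_0$ consisting of all clauses $\sigma_l=1$, and with $m_0=1$.

At stage $j$, consider the $j$th estimator and exponent $q_j$. There are an arbitrarily large $m_j\ge2m_{j-1}$ and a uniquely solvable $\Psi_j$ in $m_j$ variables such that, for $\Phi_j=\Phi_{j-1}[\Psi_j]$ and $n_j=m_j^{q_j}$,
$$E\Delta_X(\hat P_{n_j};P^{\Phi_j})>m_j^{-33}/4.$$
Let $\Phi_\infty$ contain $\Psi_j$ on the variables $m_j+1,\dots,2m_j$ for every $j$, and the clauses $\sigma_l=1$ for all other variables. This formula is admissible.

The series defining $P^{\Phi_j}$ and $P^{\Phi_\infty}$ differ only in terms whose frequency or height exceeds $m_{j+1}$, apart from normalization. By (3.1), the total variation distances between the corresponding distributions tend to zero as $m_{j+1}\to\infty$, uniformly in all later choices. At the fixed sample size $n_j$, the risk is uniformly continuous in these distances. We can therefore choose $m_{j+1}$ so large at each stage that
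$$E\Delta_X(\hat P_{n_j};P^{\Phi_\infty})\ge m_j^{-33}/8=n_j^{-33/q_j}/8.$$
Given an estimator and $\gamma>0$, use the stages belonging to this estimator and to a fixed $q>33/\gamma$. This proves the lower bound. The other properties of $P^{\Phi_\infty}$ follow from Lemmas 3.2 and 3.4.

(ii) Repeat the construction with $n_j=2^{\lceil\sqrt{m_j}\rceil}$, and note that $m_j^{-33}\ge(\log_2n_j)^{-66}$. □

**Proof of Theorem 2.3.** The assertion about (S) is Lemma 3.4. Suppose that $N+1$ replications are observed. For $l\ge1$, put $r=l^4+1$ and $s=1/(N+2)\le w'$. The coordinates of
$$(y_{r,1}-s,\dots,y_{r,N}-s,-s)$$
sum to $l^4+s$. At this point the characteristic function of the observed vector equals
$$\varphi_X(l^4+s)\,\varphi_\varepsilon(-s)\prod_{j=1}^N\varphi_\varepsilon(y_{r,j}-s).$$
All arguments lie in cores. Since $r$ is not a fourth power, only the first factor carries a sign. Moreover, $(1+1/(4N))^{N+2}-1<2/3$. By Lemma 3.2, the real part of the product has sign $\sigma_l$ and modulus at least $C^{-1}l^{-C}$. If a sample from $P_\varepsilon$ is available instead, we use $\operatorname{Re}\varphi_\varepsilon(k_l)$, which has the same two properties.

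In either case, estimate $\sigma_l$ for $l\le n^a$ by the sign of the corresponding empirical quantity, computed to accuracy $1/n$ from data truncated at $\pm n$. Set $\hat\sigma_l=1$ for larger $l$. For a small fixed $a>0$, Chebyshev's inequality shows that all signs up to $n^a$ are correct with probability $1-O(n^{-1/2})$, uniformly on $\mathcal P_N$. On this event, $f^{\hat\sigma}_X$ is within $O(n^{-a})$ of the true density in $L^1$. Discretizing it on $n^{-1}\mathbb Z\cap[-n,n]$ gives the required estimator. □
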